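# Online Learning with Unknown Feedback Graphs: Optimal Regret Without a Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online learning with a feedback graph, each of $N$ actions reveals the losses of its neighbors. The optimal algorithms for adversarial losses need to be shown the graph. A fixed graph can be mapped in $N$ rounds, but for large graphs this costs far more than the optimal regret, and the game may end first. We prove that no map is needed for undirected graphs. Our polynomial-time algorithm, Exp3-Scout, sees only the neighborhoods of the actions it plays. For every undirected graph and every horizon $T$, its regret is within a polylogarithmic factor of the minimax regret of a learner who knows the graph. On directed graphs with independence number $\alpha$, it has regret $\widetilde O(\sqrt{\alpha T})$ with no additive term in $N$, and we determine the worst-case price of not knowing the graph. The guarantees also tolerate a limited number of unannounced changes of the graph.

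## 1 Introduction

We study a game of $T$ rounds with actions $[N]=\{1,\dots,N\}$. An oblivious adversary fixes losses $\ell_{t,i}\in[0,1]$ in advance. In round $t$ the learner plays an action $i_t$, pays $\ell_{t,i_t}$, and sees the losses of the out-neighbors of $i_t$ in a feedback graph. Its regret is

$$R_T\triangleq\max_{i\in[N]}\mathbb E\Big[\sum_{t\in[T]}(\ell_{t,i_t}-\ell_{t,i})\Big].$$

The attainable regret depends on what the learner is told about the graph. The following models are closest to ours. We write $\alpha$ for the independence number, and $\widetilde O$ hides factors polylogarithmic in $NT$.

**Known graph** (Mannor & Shamir, 2011; Alon et al., 2015, 2017). For long horizons the minimax regret is $\sqrt{\alpha T}$ up to logarithms. Kocák & Carpentier (2023) showed that it can be much smaller on large graphs, and characterized it at every horizon by a quantity $R^*$. Their idea is to split each set of promising actions into a part explored from inside the set and a part explored from outside, through a small dominating set. Their algorithm computes these splits from the whole graph.

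**Graph disclosed after the round** (Kocák et al., 2014; Alon et al., 2017; Eldowa et al., 2023). The rate $\sqrt{\alpha T}$ remains attainable. The learner uses the disclosed graph to compute the probability with which each loss was observed. This requires the in-neighbors of actions that were not played.

**Hidden changing graph** (Cohen et al., 2016). The learner sees only the neighborhood of its own action, and the graph may change in every round. Stochastic losses still permit regret $\widetilde O(\sqrt{\alpha T})$. Adversarial losses force the bandit rate $\sqrt{NT}$.

**Hidden random graph** (Kocák et al., 2016; Esposito et al., 2022). Edges appear independently with unknown probabilities. The first paper treats a common edge probability. The second estimates arbitrary probabilities by cycling through all actions, and its guarantee under this feedback requires $T$ of order at least $N^3$.

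**Hidden fixed graph.** This is our main setting. Three elementary strategies are available:

- ignoring the side observations gives $\widetilde O(\sqrt{NT})$;
- playing every action once to map the graph gives $N+\widetilde O(R^*)$;
- finding a dominating set by playing unobserved actions, and then exploring it uniformly, gives $\widetilde O(\alpha^{1/3}T^{2/3})$.

We know of no better bound for adversarial losses. Mapping resolves the matter when $N\le R^*$, which may be why we have not seen the question posed explicitly. For large graphs it is open. If $N\ge T$, the three bounds give nothing below $T^{2/3}$ for constant $\alpha$, and nothing sublinear for a star.

### 1.1 Contribution

We settle this question up to logarithmic factors.

For undirected graphs, one algorithm that knows only $N$ and $T$ matches the known-graph minimax regret for every graph and horizon (Corollary 5.1).

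For directed graphs, the same algorithm has regret $\widetilde O(\sqrt{\alpha T})$. The worst-case additive price of hiding the graph is $\min\{N,\sqrt{\alpha T},T\}$ (Theorem 3.1 and Corollary 5.2).

The algorithm's guarantees survive changes of the graph. A regret level $\rho$ tolerates $T/\rho$ arbitrary changes (Theorem 4.3), and this number cannot be polynomially increased in general.

The algorithm applies the inside/outside split of Kocák & Carpentier to a small independent set *sampled* from the current weights. The split found on the sample is also good for the actions that were never played.

## 2 Problem Setting

Let $V=[N]$ and $N,T\ge2$. Before the game, the adversary fixes the losses and directed graphs $G_1,\dots,G_T$ on $V$, each containing all self-loops. The learner knows only $N$ and $T$. After playing $i_t$, it receives the pairs $(i,\ell_{t,i})$ for the out-neighbors $i$ of $i_t$ in $G_t$. We say that these actions are *revealed*.

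The number of changes is $S\triangleq|\{t<T:G_{t+1}\ne G_t\}|$, so a fixed graph has $S=0$. We put $\lambda\triangleq\lceil\log_2(NT)\rceil$. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences.

### 2.1 Auxiliary Definitions and Statements

**Definition 2.1.** We write $N^{out}(v)$ for the out-neighborhood of $v$, and $N^{out}(H)=\bigcup_{v\in H}N^{out}(v)$. The vertices of $N^{out}(H)$ are *dominated* by $H$. A set is *independent* if no edge, in either direction, joins two distinct members. A graph is *undirected* if its edge relation is symmetric.

We use the classical guarantee for greedy coverage.

**Proposition 2.2** (Nemhauser et al., 1978). *From a finite family of finite sets, pick $b$ sets in turn, each covering as many new elements as possible. Their union has at least $1-1/e$ times the size of the largest union of $b$ sets of the family.*

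### 2.2 Obstacles and Motivational Example

Take an undirected star with $N\ge T$ vertices. A learner who knows the center can use it for exploration and obtain regret $\widetilde O(T^{2/3})$. A learner who does not can find the center by playing a leaf. In a general graph, three obstacles appear.

First, the right vertices for exploration depend on which actions currently look good.

Second, the learner cannot compute the probability of observing an action whose neighborhood it has never seen.

Third, the obvious remedy is too expensive. One could freeze the weights for $m$ rounds and find, in about $\alpha$ plays, observers with known neighborhoods. The usual analysis of frozen weights then gives $\sqrt{mT}+\alpha T/m$, which is at best $\alpha^{1/3}T^{2/3}$.

### 2.3 Problem Complexity

Let $\delta^A(B)$ be the least number of vertices of $A$ that dominate $B$. Kocák & Carpentier (2023) define

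$$R^*_I=\min_{J\subseteq I}\max\big\{\delta^I(J)^{1/2}T^{1/2},\ \delta^V(I\setminus J)^{1/3}T^{2/3}\big\},\qquad R^*=\max_{I\subseteq V}R^*_I .$$

We need only independent sets $I$, for which $\delta^I(J)=|J|$.

**Definition 2.3.** A number $\rho>0$ is *feasible* for $G$ if, for every independent set $I$, there is $H\subseteq V$ with

$$|H|\le\rho^3/T^2\qquad\text{and}\qquad|I\setminus N^{out}(H)|\le\rho^2/T .$$

The problem complexity $R^\circ=R^\circ(G)$ is the smallest feasible number.

Equivalently, $R^\circ$ is the maximum of $R^*_I$ over independent sets, so $R^\circ\le R^*$. Every $\rho\ge R^\circ$ is feasible. Taking a singleton for $I$, and then the empty set for $H$, gives $\sqrt T\le R^\circ\le\sqrt{\alpha T}$.

## 3 Lower Bounds

The following theorem fixes the benchmark. It also shows that matching the benchmark needs both symmetry and a limit on the number of changes.

**Theorem 3.1.**

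*(a) For every fixed graph, every learner, even one that knows the graph, has $R_T\ge c\min\{R^\circ,T\}/\ln N$ on some loss sequence.*

*(b) For $2\le k\le N/2$ there is a directed graph with $\alpha\le k+1$ and $R^\circ\le T^{2/3}$ such that every learner has $R_T\ge c\min\{N,\sqrt{kT},T\}$ for some hidden relabeling of the graph and some loss sequence.*

*(c) Let $1\le S\le\min\{T,N/2\}$. Every learner has $R_T\ge S/16$ on some sequence of losses and hidden undirected graphs with at most $S$ changes and independence numbers at most $C\ln N$.*

*Proof idea.* Part (a) is essentially the lower bound of Kocák & Carpentier, for which we give a short proof with losses in $[0,1]$. Part (b) hides one fully informative action among many bad ones. Part (c) uses the device of Cohen et al. (2016): the edges at the best action are correlated with its loss, so that it looks ordinary from every other action. The proof is in Appendix A.

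## 4 Algorithm

Exp3-Scout keeps exponential weights, as Exp3 does (Auer et al., 2002), and updates them only between blocks of rounds. Within a block, short *surveys* find observers for almost all of the weight. We first describe the schedule and the estimates, and then the survey.

### 4.1 Main Algorithm

**Epochs and blocks.** Each epoch uses a guess $\rho$ of the regret. The first guess is the smallest power of two that is at least $\sqrt T$. If $\rho>T$, the learner plays arbitrarily until the end. Otherwise it sets

$$a=\frac{\rho^2}{T},\quad b=\Big\lfloor\frac{\rho^3}{T^2}\Big\rfloor,\quad n=\lceil6a\lambda\rceil,\quad K=30\lambda,\quad\eta=\frac1{16\rho},\quad\gamma=\frac{\rho}{2T}.$$

Note that $a\ge1$, $b\le a$ and $\gamma\le1/2$.

The epoch is cut into *blocks* of $\rho$ rounds, the last of which may be shortened by the horizon. During a block the weights are fixed at $q_i\propto\exp(-\eta\sum_s\hat\ell_{s,i})$, where $s$ ranges over the earlier blocks of the epoch.

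The algorithm sometimes raises an *alarm*. Once an epoch has had more than $2T/\rho$ alarms, the rest of the current block is *idle*, meaning that the learner plays arbitrarily. A new epoch then starts with guess $2\rho$.

**Windows.** Each block is cut into *windows*, each with a planned length. The first has planned length $1$. A window that finishes without an alarm is followed by one twice as long. An alarm ends the window at once, and the next one has planned length $1$.

Every window opens with a new survey, and its remaining rounds are *regular*. The end of a window or block interrupts any unfinished survey, without an alarm. A finished survey assigns an *observer* $\sigma(i)$ to some of the actions $i$. The observer is an action whose play revealed $i$ during that survey.

**The duel.** At the start of a block, the learner draws $u_1,u_2$ independently from $q$. It maintains a distribution $r_t$ on this pair, with

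$$r_{t,j}\propto\exp\Big(-\frac1\rho\sum_s\tilde\ell_{s,j}\Big),\qquad j=1,2,$$

where $s$ ranges over the earlier rounds of the block. We also view $r_t$ as a distribution on $V$.

**Regular rounds.** The action is drawn from

$$x_t=\tfrac12r_t+\tfrac12\big((1-\gamma)p_t+\gamma h_t\big),\tag{1}$$

where $p_t$ and $h_t$ are defined in Section 4.2. The loss estimates are

$$\hat\ell_{t,i}=\frac{\ell_{t,i}\,\mathbb I\{i_t=\sigma(i),\ i\text{ is revealed}\}}{x_t(\sigma(i))},\qquad\tilde\ell_{t,j}=\frac{\ell_{t,u_j}\,\mathbb I\{i_t=u_j\}}{x_t(u_j)}.\tag{2}$$

We set $\hat\ell_{t,i}=0$ if $i$ has no observer. In survey rounds and idle rounds, all estimates are zero. A regular round raises an alarm if some $i$ with $\sigma(i)=i_t$ is not revealed.

### 4.2 Survey and Exploration

A survey starts with $U=V$ and no observers. It repeats the following *phase* $K$ times, stopping early if $U$ becomes empty.

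1. **Inside.** Let $\pi=q(\cdot\mid U)$. Draw *scouts* $v_1,\dots,v_n$ independently from $\pi$, and then play each once.
2. **Independent set.** Let $I$ consist of the scouts $v_s$ that were not revealed by the play of any $v_{s'}$ with $s'\ne s$.
3. **Outside.** Say that $h$ *covers* $v\in I$ if playing $v$ revealed $h$. Greedily choose $b$ *hubs* to cover as much of $I$ as possible, allowing repetitions. Play each hub once.
4. **Assignment.** Remove from $U$ every action $i$ revealed in this phase. Let $\sigma(i)$ be the first scout or hub of the phase that revealed it.

If $q(U)>1/T$ after all $K$ phases, the survey raises an alarm.

Sampling among the actions not yet observed follows Cohen et al. (2016). Covering a sample in order to cover most of a population is the element sampling technique for set cover (Demaine et al., 2014).

**Lemma 4.1.** *Suppose that the graph equals $G$ throughout an uninterrupted survey. If $\alpha(G)\le a$, or if $G$ is undirected and $\rho\ge R^\circ(G)$, then the survey raises an alarm with probability at most $T^{-2}$.*

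**Exploration from outside.** The distribution $h_t$ is uniform on the list of hubs of the current survey. If the list is empty, $h_t=p_t$.

**Exploration from inside.** Scouts must be replayed often, so replaying them has to cost no more than sampling from $q$. A scout $v$ drawn from $\pi=q(\cdot\mid U)$ receives the weight $w=q(U)/(nK\lambda)$. It is *active* from the start of its phase until the planned end of its window or the end of the block, whichever comes first. With $e_v$ the point mass at $v$, define in every round

$$p_t\triangleq q+\sum_{\text{active scouts }(v,\pi,w)}w\,(e_v-\pi).\tag{3}$$

A scout stays active even if an alarm ends its window early. Its lifetime is thus fixed before its identity is drawn, and this keeps (3) unbiased.

**Lemma 4.2.** *Condition on the history before a block. In every round $t$ of the block, $p_t$ is a probability distribution and $\mathbb E[p_t]=q$. In every regular round,*

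$$\sum_{i\text{ with an observer}}\frac{q_i}{x_t(\sigma(i))}\le W\triangleq4nK^2\lambda+4aK\le Ca\lambda^4 .$$

Both lemmas are proved in Appendix B.

### 4.3 Main Upper Bound Theorem

**Theorem 4.3.** *Let $\rho_0\ge\sqrt T$ and $S\le T/\rho_0$. Suppose that each $G_t$ satisfies at least one of the following:*

*(i) $G_t$ is undirected and $R^\circ(G_t)\le\rho_0$;*

*(ii) $\sqrt{\alpha(G_t)T}\le\rho_0$.*

*Then Exp3-Scout, which knows only $N$ and $T$ and runs in time polynomial in them, satisfies*

$$R_T\le C\lambda^4\rho_0 .$$

*Proof idea.* Let $L$ be the vector of total losses in a block. Freezing the weights costs about $\eta\operatorname{Var}_q(L)$, which can be of the order of the block length. However, a large variance means that two random actions have very different losses, and the duel profits from this difference. Its expected gain cancels the cost of freezing.

What remains is $\widetilde O(a)$ per block and per alarm, hence $\widetilde O(\rho)$ per epoch. By Lemma 4.1, the guess is unlikely to double once it has reached $\rho_0$. The proof is in Appendix C.

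The principle that gains made within a block can pay for frozen weights appears in the steering algorithm of Cesa-Bianchi et al. (2026), for known graphs with switching costs. Here a two-armed bandit on a random pair supplies the gain.

## 5 Discussion

We now compare the upper and lower bounds in three regimes. The corollaries are proved in Appendix D.

### 5.1 Regime when the Graph is Undirected

**Corollary 5.1.** *For every fixed undirected graph and every horizon, the regret of Exp3-Scout is at most $C\lambda^5$ times the minimax regret of a learner who knows the graph.*

**Example 1.** Let $N=T$ and $\alpha=O(\log N)$, as in a dense random graph. The strategies of Section 1 give $\widetilde O(T^{2/3})$, while Exp3-Scout gives $\widetilde O(\sqrt T)$.

**Example 2.** Take a disjoint union of $s$ stars and $k$ cliques of arbitrary sizes. The $s$ centers dominate all but at most $k$ vertices of any independent set. The regret is therefore $\widetilde O(\sqrt{kT}+s^{1/3}T^{2/3})$, even when both $N$ and $\alpha$ exceed $T$.

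### 5.2 Regime when the Graph is Directed

Symmetry is used only in Step 3 of the survey, where it tells the learner which actions observe a scout. Without it, useful hubs can be hard to find.

**Corollary 5.2.** *There is a learner, knowing only $N$ and $T$, whose regret on every fixed directed graph is at most $C\lambda^4\big(R^\circ+\min\{N,\sqrt{\alpha T}\}\big)$.*

By Theorem 3.1(b), the second term, capped at $T$, is unavoidable in the worst case. For $N=T$ and $k=\lfloor N/2\rfloor$, hiding the graph raises the regret from $\widetilde O(T^{2/3})$ to order $T$. We do not claim optimality for each individual directed graph.

### 5.3 Regime when the Graph Changes Often

For independence numbers of order $\log N$, Theorem 4.3 tolerates about $\sqrt{T/\log N}$ changes. Theorem 3.1(c) shows that, for large $N$, polynomially more changes force polynomially larger regret. Beyond the threshold, the bound degrades gradually.

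**Corollary 5.3.** *Given an upper bound $\alpha$ on the independence numbers, a learner can guarantee $R_T\le C\lambda^4(\sqrt{\alpha T}+\alpha S)$ without knowing $S$.*

We do not know whether the factor $\alpha$ in front of $S$ is necessary. Our analysis also needs an oblivious adversary, because an adaptive one could target the scouts.

## A Proof of Theorem 3.1

We use random instances. Averaging then gives a deterministic instance with at least the same regret.

Fix a graph and an independent set $I$ of size $k\ge2$. Suppose that each vertex outside $I$ dominates at most $\theta k$ vertices of $I$, and let $0<\Delta\le1/4$. In *instance $0$*, the losses are independent Bernoulli$(1/2)$ variables on $I$ and equal $1$ elsewhere. In *instance $i\in I$*, the mean loss of $i$ is lowered to $1/2-\Delta$. Let $n_0$ be the expected number of plays outside $I$ in instance $0$.

**Lemma A.1.** *If $\Delta^2(T/k+\theta n_0)\le1/24$, then in some instance $i\in I$, with probability at least $1/4$, the gaps of the played actions sum to at least $T\Delta/4$.*

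*Proof.* Let $\mathbb P_i$ be the law of the learner's history in instance $i$, and let $O_i$ count the rounds that reveal $i$. We have

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12-\Delta)\big)=-\tfrac12\ln(1-4\Delta^2)\le3\Delta^2 .$$

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le3\Delta^2\,\mathbb E_0O_i$. Since $I$ is independent, $\sum_{i\in I}\mathbb E_0O_i\le T+\theta kn_0$. By the inequalities of Pinsker and Jensen, the average over $i\in I$ of the total variation distance between $\mathbb P_0$ and $\mathbb P_i$ is at most $1/4$.

Let $E_i$ be the event that $i$ is played more than $3T/4$ times. These events are disjoint, so the average of $\mathbb P_0(E_i)$ is at most $1/2$. Hence $\mathbb P_i(E_i)\le3/4$ for some $i$. In instance $i$, every other action has gap at least $\Delta$. ∎

**Part (a).** If $R^\circ\le2\sqrt T$, use the lower bound $c\sqrt T$ for two actions under full information (Cesa-Bianchi & Lugosi, 2006).

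Otherwise, $\rho=\min\{R^\circ/2,T\}$ is infeasible and at least $\sqrt T$. Put $a=\rho^2/T$ and $b=\lfloor\rho^3/T^2\rfloor$. There is an independent set in which any $b$ vertices leave more than $a\ge1$ members undominated.

Let $\theta=2T^2\ln N/\rho^3$. While some vertex dominates more than a fraction $\theta$ of what remains of this set, delete the members it dominates. If $b=0$, then $\theta>1$ and nothing is deleted. If $b\ge1$, then $\theta b\ge\ln N$, so $b$ steps would leave fewer than $Ne^{-\theta b}\le1$ members, which is impossible. The process therefore stops within $b$ steps. It leaves a set $I$ of size $k>a$, of which every vertex dominates at most $\theta k$ members.

Take $\Delta=\rho/(10T)$. If $n_0>\rho/\ln N$, the regret in instance $0$ is at least $\rho/(2\ln N)$. Otherwise $\Delta^2(T/k+\theta n_0)\le3/100$, and Lemma A.1 gives regret at least $\rho/160$.

**Part (b).** Let $G_0$ consist of $k$ isolated vertices, forming $I$, and a clique $O$ on the other $N-k$ vertices. For $h\in O$, let $G_h$ add the edges from $h$ to all of $I$. The graphs $G_h$ are isomorphic and have $\alpha\le k+1$. They have $R^\circ\le T^{2/3}$ because $h$ dominates $V$.

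Run the learner on $G_0$, and apply Lemma A.1 with $\theta=0$ and $\Delta=\frac15\min\{1,\sqrt{k/T}\}$. Let $y=\min\{T\Delta/4,N/8\}$. In some instance, with probability at least $1/4$, the accumulated gap reaches $y$. Let $\tau$ be the first round in which it does.

Actions in $O$ have gap at least $1/2$, so fewer than $N/4\le|O|/2$ of them are played before round $\tau$. Choose $h$ uniformly from $O$, independently of this run. With conditional probability at least $1/2$, it is not played before $\tau$. In that case the runs on $G_0$ and $G_h$ take the same actions through round $\tau$. Gaps are nonnegative, so the average regret on $G_h$ is at least $y/8$.

**Part (c).** Choose $i^*$ uniformly from $V$. Generate each of the first $S$ rounds independently, as follows.

- The losses are independent. The loss of $i^*$ is Bernoulli$(1/4)$, and all others are Bernoulli$(1/2)$.
- Given the losses, edges are independent. A pair that avoids $i^*$ is an edge with probability $1/2$. A pair that contains $i^*$ is an edge with probability $1$ if $\ell_{t,i^*}=1$, and with probability $1/3$ otherwise.

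After round $S$, the graph stays fixed and all losses are zero.

When another action is played, $i^*$ is revealed with loss $0$ with probability $1/4$, and with loss $1$ with probability $1/4$. The same holds for every ordinary unplayed action. Until $i^*$ is played, the history therefore has the law that it has when all actions are ordinary. So $i^*$ is played in the first $S$ rounds with probability at most $S/N\le1/2$, and the expected regret against $i^*$ is at least $S/8$.

The probability that some graph has an independent set of size $k$ is at most $SN^k(2/3)^{k(k-1)/2}$. This is at most $1/16$ for $k=\lceil C\ln N\rceil$ with $C$ large enough. The regret never exceeds $S$, so some realization without such a set has regret at least $S/16$. ∎

## B Proofs for the Survey

### B.1 Proof of Lemma 4.1

Condition on the history before a phase, and let $H$ be its list of hubs. Put

$$X=\pi\big(N^{out}(\{v_1,\dots,v_n\})\big),\qquad Y=\pi\big(N^{out}(H)\big).$$

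The phase removes at least a fraction $\max\{X,Y\}$ of $q(U)$.

**Step 1: If the scouts dominate little, $I$ is large.** The set $I$ is independent. Because of the self-loops, each member of $I$ occurs only once among the scouts. By exchangeability,

$$\mathbb E|I|=n\,\mathbb P\big(v_n\notin N^{out}(\{v_1,\dots,v_{n-1}\})\big)\ge n(1-\mathbb EX).\tag{4}$$

**Step 2: The hubs dominate much of $I$.** For a list $H'\in V^b$, let $Z(H')$ count the indices $s$ with $v_s\in N^{out}(H')$. We claim that

$$Z(H)\ge(|I|-a)/2.\tag{5}$$

If $\alpha(G)\le a$, the right side is not positive. Otherwise $G$ is undirected and $\rho$ is feasible. Then some $b$ vertices dominate at least $|I|-a$ members of $I$. By symmetry, $h$ covers $v$ exactly when it dominates $v$. Proposition 2.2 now gives (5).

**Step 3: From the sample to $\pi$.** For fixed $H'$, the variable $Z(H')$ is binomial, so $\mathbb E\exp\big(Z(H')-2n\pi(N^{out}(H'))\big)\le1$. Sum this over the $N^b$ lists and apply Jensen's inequality to get

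$$\mathbb EZ(H)\le2n\,\mathbb EY+b\ln N.\tag{6}$$

**Step 4: Conclusion.** Combining (4), (5) and (6), and using $b\le a$,

$$\mathbb EX+4\,\mathbb EY\ge1-\frac{a+2b\ln N}{n}\ge\frac12 .$$

Hence $\mathbb E\max\{X,Y\}\ge1/10$. At the end of the survey, $\mathbb E\,q(U)\le(9/10)^K\le e^{-3\lambda}\le T^{-3}$. Markov's inequality finishes the proof. ∎

### B.2 Proof of Lemma 4.2

**Nonnegativity.** A window of planned length $2^j$ is immediately preceded by completed windows of lengths $1,2,\dots,2^{j-1}$. These take $2^j-1$ rounds. Thus $2^j\le\rho$, and at most $\lambda$ planned lengths occur.

Every window also lasts at least one round. So two windows of the block with the same planned length $2^j$ start at least $2^j$ rounds apart, and their planned spans are disjoint. It follows that at most $nK\lambda$ scouts are active at any time.

Each scout has $w\pi\le q/(nK\lambda)$ coordinatewise. Hence $q-\sum w\pi\ge0$ in (3). So $p_t$ is a probability distribution, and $p_t(v)\ge w$ for each active scout.

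**Unbiasedness.** Fix $t$, and group the terms of (3) by the round $s\le t$ in which their phase starts. The history before round $s$ determines whether a phase starts then, its $\pi$ and $w$, and whether its scouts will be active in round $t$. Given that history, each $e_v-\pi$ has mean zero. Therefore $\mathbb Ep_t=q$.

**The sum.** Consider a phase of the current survey, and let $U$ be the set at its start. Its scouts are active, so (1) gives $x_t(v)\ge q(U)/(4nK\lambda)$ for each of them. The actions assigned to them lie in $U$, and thus contribute at most $4nK\lambda$. There are at most $K$ phases.

If $b\ge1$, every hub has $x_t(h)\ge\gamma/(2bK)$. The actions assigned to hubs contribute at most $2bK/\gamma\le4aK$. ∎

## C Proof of Theorem 4.3

Fix a block and condition on the history before it. Its rounds, its weights $q$, and its total losses $L_i=\sum_t\ell_{t,i}\in[0,\rho]$ are then deterministic. Let $\hat L_i=\sum_t\hat\ell_{t,i}$. Let $D$ count the rounds of the block that are not regular, and let $A$ count its alarms. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before round $t$, and define

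$$\Phi(z)\triangleq-\frac1\eta\ln\sum_iq_ie^{-\eta z_i}.$$

The next three lemmas hold for every sequence of graphs.

**Lemma C.1.** $\ \mathbb E\sum_t\ell_{t,i_t}\le\Phi(L)+\mathbb ED+1+a/4$.

*Proof.* Define

$$\Psi(z_1,z_2)=-\rho\ln\frac{e^{-z_1/\rho}+e^{-z_2/\rho}}2=\frac{z_1+z_2}2-\rho\ln\cosh\frac{z_1-z_2}{2\rho}.$$

Apply $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $\ln y\le y-1$ to each update of the duel. Telescoping gives

$$\sum_t\sum_jr_{t,j}\tilde\ell_{t,j}\le\Psi\Big(\sum_t\tilde\ell_{t,1},\sum_t\tilde\ell_{t,2}\Big)+\frac1{2\rho}\sum_t\sum_jr_{t,j}\tilde\ell_{t,j}^2 .$$

In a regular round, $\tilde\ell_{t,j}$ is unbiased and $x_t(u_j)\ge r_{t,j}/2$, so $\mathbb E_t\sum_jr_{t,j}\tilde\ell_{t,j}^2\le4$. In other rounds the estimates vanish. The function $\Psi$ is concave and nondecreasing. Jensen's inequality, applied given $(u_1,u_2)$, therefore yields

$$\mathbb E\sum_{t\text{ regular}}\langle r_t,\ell_t\rangle\le\mathbb E\,\Psi(L_{u_1},L_{u_2})+2 .$$

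We have $\ln\cosh y\ge y^2/4$ for $|y|\le1$, and $\mathbb E(L_{u_1}-L_{u_2})^2=2\operatorname{Var}_q(L)$. Since $\eta=1/(16\rho)$,

$$\mathbb E\sum_{t\text{ regular}}\langle r_t,\ell_t\rangle\le\langle q,L\rangle-2\eta\operatorname{Var}_q(L)+2.\tag{7}$$

By nonnegativity and Lemma 4.2,

$$\mathbb E\sum_{t\text{ regular}}\langle p_t,\ell_t\rangle\le\sum_t\langle\mathbb Ep_t,\ell_t\rangle=\langle q,L\rangle.\tag{8}$$

The term $h_t$ in (1) contributes at most $\gamma\rho/2=a/4$ to the loss, and each non-regular round at most $1$. With (7) and (8), this gives

$$\mathbb E\sum_t\ell_{t,i_t}\le\langle q,L\rangle-\eta\operatorname{Var}_q(L)+\mathbb ED+1+a/4 .$$

Finally, $e^y\le1+y+y^2$ for $|y|\le1$ implies $\Phi(L)\ge\langle q,L\rangle-\eta\operatorname{Var}_q(L)$. ∎

**Lemma C.2.** $\ \Phi(L)\le\mathbb E\Phi(\hat L)+4(\mathbb ED+1+W\,\mathbb EA)+W/8$.

*Proof.* Write $\hat L_i-L_i=M_i-B_i$, where

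$$M_i=\sum_t(\hat\ell_{t,i}-\mathbb E_t\hat\ell_{t,i}),\qquad B_i=\sum_t(\ell_{t,i}-\mathbb E_t\hat\ell_{t,i}).$$

By (2), $\mathbb E_t\hat\ell_{t,i}$ is either $\ell_{t,i}$ or $0$, so $0\le B_i\le\rho$. Each $M_i$ is a sum of martingale differences, and Lemma 4.2 gives $\sum_iq_i\mathbb EM_i^2\le\rho W$.

We next bound the bias. In a regular round, the actions without an observer have weight at most $1/T$. Let $F_t$ be the set of actions $i$ that have an observer but are not out-neighbors of $\sigma(i)$ in $G_t$. For $i\in F_t$, playing $\sigma(i)$ raises an alarm, so $x_t(\sigma(i))\le\mathbb P_t(\text{alarm in round }t)$. By Lemma 4.2,

$$q(F_t)\le W\,\mathbb P_t(\text{alarm in round }t).$$

All other estimates in a regular round are unbiased. Hence $\mathbb E\langle q,B\rangle\le\mathbb ED+1+W\,\mathbb EA$.

The second derivative of $y\mapsto e^{-\eta y}$ is at most $\eta^2$ on $[0,\infty)$, so

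$$e^{-\eta\hat L_i}\le e^{-\eta L_i}-\eta e^{-\eta L_i}(M_i-B_i)+\eta^2M_i^2+\eta^2B_i^2 .$$

Put $Q=\sum_iq_ie^{-\eta L_i}$ and $\hat Q=\sum_iq_ie^{-\eta\hat L_i}$. As $L$ is deterministic, $\mathbb EM_i=0$ and $\eta B_i\le1$, we obtain

$$\mathbb E\hat Q-Q\le2\eta\,\mathbb E\langle q,B\rangle+\eta^2\rho W .$$

Using $Q\ge e^{-1/16}\ge1/2$,

$$\Phi(L)-\mathbb E\Phi(\hat L)=\frac1\eta\,\mathbb E\ln\frac{\hat Q}{Q}\le\frac{\mathbb E\hat Q-Q}{\eta Q}\le4\,\mathbb E\langle q,B\rangle+\frac W8 .\qquad∎$$

**Lemma C.3.** *Condition on the history before an epoch with guess $\rho\le T$, and let $\bar A$ be its number of alarms. The expected regret in the epoch against any fixed action is at most $C\lambda^4(\rho+a\,\mathbb E\bar A)$. This remains true if the limit on alarms is removed.*

*Proof.* Fix an action $i$. In each block $\mathbb E\hat L_i\le L_i$. By Lemmas C.1 and C.2, the conditional regret of the block against $i$ is at most

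$$\mathbb E\big[\Phi(\hat L)-\hat L_i+5D+4WA+W\big].$$

Whether a block belongs to the epoch is decided before the block starts, so these bounds can be summed.

Let $\hat L^{\rm tot}$ be the sum of all estimates in the epoch. By the definition of $q$, the terms $\Phi(\hat L)$ telescope to

$$-\frac1\eta\ln\Big(\frac1N\sum_je^{-\eta\hat L^{\rm tot}_j}\Big)\le\hat L_i^{\rm tot}+16\rho\ln N .$$

The epoch has at most $2T/\rho$ blocks. Each block start and each alarm begins a run of at most $\lambda$ windows. Each window has at most $K(n+b)\le Ca\lambda^2$ survey rounds, and at most $\rho$ rounds of the epoch are idle. The values of $D$ thus sum to at most $\rho+Ca\lambda^3(2T/\rho+\bar A)$.

The claim follows from $W\le Ca\lambda^4$ and $aT/\rho=\rho$. ∎

**Conclusion of the proof.** Let $\rho_1<2\rho_0$ be the smallest power of two that is at least $\rho_0$. If $\rho_1>T$, then $R_T\le T<2\rho_0$. So assume $\rho_1\le T$.

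An epoch with guess $\rho\le\rho_1$ has $\bar A\le2T/\rho+1\le3T/\rho$. By Lemma C.3, its expected regret is at most $C\lambda^4\rho$. These bounds sum to at most $C\lambda^4\rho_0$.

Now consider the epoch with guess $\rho_1$. Call an alarm *false* if the graph was constant from the start of its window up to the alarm. A regular round cannot raise a false alarm, because $\sigma(i)$ has already revealed $i$ in the same window.

A survey can raise an alarm only in its $K(n+b)$-th round. The history at its start determines whether the window and block extend that far, and whether the graph stays constant until then. By Lemma 4.1, each window therefore has a false alarm with conditional probability at most $T^{-2}$. There are at most $T$ windows, so the expected number of false alarms is at most $1/T$.

The other alarms lie in disjoint windows that each contain a change. Their number is at most $S\le T/\rho_0<2T/\rho_1$. A later epoch thus starts with probability at most $1/T$, and later epochs add at most $1$ to the expected regret. ∎

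## D Proofs of the Corollaries

**Corollary 5.1.** Theorem 4.3 with $\rho_0=R^\circ$ and $S=0$, together with $R_T\le T$, gives $R_T\le C\lambda^4\min\{R^\circ,T\}$. Compare this with Theorem 3.1(a). ∎

**Corollary 5.2.** Suppose first that the graph is known. In Step 3 of the survey, let $h$ cover $v$ when $v\in N^{out}(h)$. Then (5) holds for every directed graph and every feasible $\rho$. No other step uses symmetry, so this variant has regret at most $C\lambda^4R^\circ$.

The learner runs Exp3-Scout until its guess exceeds $N$. It then plays every action once and runs the variant on the remaining rounds, keeping the parameter $T$.

Let $\rho_1$ be the smallest power of two that is at least $\sqrt{\alpha T}$. We may assume $\min\{N,\rho_1\}\le T$, since otherwise the bound is trivial. If $\rho_1\le N$, the switch has probability at most $1/T$, and the regret is at most $C\lambda^4\rho_1$ as in Appendix C. If $\rho_1>N$, the three stages cost at most $C\lambda^4N$, $N$ and $C\lambda^4R^\circ$. Both cases give the claim, because $\rho_1<2\sqrt{\alpha T}$. ∎

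**Corollary 5.3.** Let $\rho$ be the smallest power of two that is at least $\sqrt{\alpha T}$. The bound is trivial if $\rho>T$. Otherwise, run a single epoch with this guess and no limit on alarms. Then $\alpha\le a\le4\alpha$, and the count of alarms in Appendix C gives $\mathbb E\bar A\le S+1/T$. Lemma C.3 yields the result. ∎
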